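\documentclass[10pt]{amsart}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}[section]
\floatname{algorithm}{Algorithm}

\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\s}{\bm s}
\newcommand{\w}{\bm w}
\newcommand{\one}{\bm 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title[Staircase-Nested Symmetric Distributions]{Staircase-Nested Symmetric Distributions and a Converse to the $L_p$-Nested Volume Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
$L_p$-nested symmetric distributions owe their tractability to a product formula: every mixed absolute moment splits into factors, each of which depends on a single partial sum of the exponents. In this paper we ask which other $\nu$-spherical distributions have such a formula. We answer this for all continuous homogeneous $\nu$ that are strictly increasing functions of the $|x_i|$. The factors may be arbitrary functions and the groups of summed exponents may overlap arbitrarily. Nevertheless, $\nu$ must be computed by a tree, and apart from the $L_p$-norms exactly one family of functions can occur at its nodes, namely the \emph{staircase functions}
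\[
\Big(\sum_{i=1}^k|y_i|^p+\sum_{j=1}^k|z_j|^p+2\Big(\sum_{i\le j}|y_iz_j|^p\Big)^{1/2}\Big)^{1/p}.
\]
For $k=p=2$ this is the trace norm of a bidiagonal $2\times3$ matrix. The resulting class of distributions strictly contains the $L_p$-nested class, and we give its normalization constant and an exact linear-time sampler. Finally, we show that a contour $\nu$ can be produced by multiplying arbitrary groups of independent sources with independent random gains if and only if it is $L_p$-nested with exponents that do not decrease towards the leaves.
\end{abstract}

\maketitle

\section{Introduction}

A density model for high-dimensional data is most useful if it can be normalized, since only then can it be compared with other models by its likelihood. Flexibility and an explicit normalization constant rarely come together. When a flexible family does have one, it is therefore worth knowing whether the family is one of many or whether it already exhausts what the underlying formula can do.

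The $\nu$-spherical distributions of \citet{fernandez} are a good setting for this question. Their densities depend on $\x\in\R^n$ only through a positively homogeneous function $\nu$, and they can be normalized as soon as the volume of the ball $\{\nu\le1\}$ is known. For $L_p$-norms this volume is given by Dirichlet's integral, which leads to the $L_p$-spherically symmetric distributions \citep{gupta}. \citet{sinz} showed that the volume remains a product of Gamma functions if $\nu$ is \emph{$L_p$-nested}, that is, computed by a tree in which each inner node takes an $L_p$-norm of its children with its own exponent $p$.

Further work has treated general star-shaped contours \citep{kamiya,liebscher}, for which the constant can be computed numerically \citep{nolan}, as well as volumes and limit theorems for mixed-norm balls \citep{kempka,juhos}. In the literature on nested and mixed norms the tree and the $L_p$-norms are assumptions. To our knowledge, it has not been asked whether they follow from the product formula.

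Here, we show that they almost do. We assume only that $\nu$ is strictly increasing in each $|x_i|$ and that the mixed moments of its unit ball are products of functions of partial sums of the exponents. We prove that $\nu$ is then computed by a tree whose nodes are $L_p$-norms or members of one additional family, the staircase functions. These first appear in dimension four and tie together two exponents whose ratio is exactly two. They couple overlapping groups of coordinates, which an $L_p$-nested function cannot do, and yet they are just as easy to normalize and to sample from.

The classification also has a probabilistic consequence. The $p$-generalized Normal is the only distribution with independent coordinates in the $L_p$-spherical class \citep{gerwinn} and in the $L_p$-nested class \citep{sinz}. Models of natural signals relax independence by letting groups of coordinates share random scale variables \citep[see e.g.][]{wainwright}. We determine all contours that can arise from independent scale variables, with no assumption on how the groups overlap.

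The closest results we know of concern graph polynomials. \citet{radchenko} proved that the reciprocal of the independence polynomial of a graph has a hypergeometric expansion exactly if the graph is chordal, and \citet{kolodziejek} evaluated Dirichlet-type integrals for such graphs. After an auxiliary variable is introduced, our integral for a single staircase function reduces to a case of their graph inverted Dirichlet integral. Both papers start from a prescribed family of polynomials, whereas our converse starts from an unknown continuous function. Its first step produces a parametrization of the unit sphere of the kind known as Horn uniformization \citep{kapranov}. Its last step uses structure theorems for graphs by \citet{gallai} and \citet{fouquet}.

The paper proceeds as follows. Section \ref{sec:moments} makes the question precise. Section \ref{sec:stair} introduces the staircase functions together with their normalization constant and a sampler. Section \ref{sec:class} contains the classification, and Section \ref{sec:gains} applies it to models with independent gains. The longer proofs are collected in the appendices.

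\section{Contour Functions and Factorizing Moments}
\label{sec:moments}

Let $V=\{1,\dots,n\}$ and $\R_+=(0,\infty)$. The letter $A$ always denotes a nonempty subset of $V$, and $\one_A$ is its indicator vector. We write $s_A=\sum_{i\in A}s_i$ for a partial sum and $\s|_A$ for a subvector. Braces are dropped where no confusion can arise, as in $s_{12}$ or $V-ij$. Exponents $p$ lie in $\R_+$, and we speak of an $L_p$-norm also if $p<1$.

\begin{definition}[Contour Function]
A \emph{contour function} is a continuous function $\nu:\R^n\to[0,\infty)$ that is positively homogeneous of degree one, depends only on $|x_1|,\dots,|x_n|$, is strictly increasing in each of them, and satisfies $\nu(\bm e_i)=1$ for all $i$. Its \emph{moment function} is
\[
Z_\nu(\s)=s_V\int_{\{\x\in\R_+^n:\ \nu(\x)\le1\}}\prod_{i}x_i^{s_i-1}\,d\x,\qquad \s\in\R_+^n .
\]
\end{definition}

The condition $\nu(\bm e_i)=1$ merely fixes the units on the axes. With this scaling, all $L_p$-nested functions and all strictly convex norms that are invariant under sign changes are contour functions. By homogeneity,
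\begin{equation}\label{eq:polar}
\int_{\R_+^n}\varphi(\nu(\x))\prod_ix_i^{s_i-1}\,d\x=Z_\nu(\s)\int_0^\infty\varphi(r)\,r^{s_V-1}\,dr
\end{equation}
for all measurable $\varphi\ge0$, and the measure on the left is a product measure in the radius $r=\nu(\x)$ and the direction $\bm u=\x/r$. Hence the $\nu$-spherical distribution with radial density $\varrho$ has the density and the directional moments
\begin{equation}\label{eq:density}
\rho(\x)=\frac{\varrho(\nu(\x))}{2^nZ_\nu(\one)\,\nu(\x)^{n-1}},\qquad
\E\prod_i|u_i|^{k_i}=\frac{Z_\nu(\one+\bm k)}{Z_\nu(\one)} .
\end{equation}

Although \eqref{eq:density} needs only $Z_\nu(\one)$ for the normalization, the other values enter as soon as functions are nested. Let $V_1,\dots,V_\ell$ be a partition of $V$ and $\nu(\x)=\mu(\nu_1(\x|_{V_1}),\dots,\nu_\ell(\x|_{V_\ell}))$ with contour functions $\mu,\nu_1,\dots,\nu_\ell$. Applying \eqref{eq:polar} to each block gives
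\begin{equation}\label{eq:compose}
Z_\nu(\s)=Z_\mu(s_{V_1},\dots,s_{V_\ell})\prod_{k=1}^\ell Z_{\nu_k}(\s|_{V_k}).
\end{equation}
To use $\mu$ as a node above subtrees of arbitrary sizes, one therefore needs $Z_\mu$ at all positive integer vectors.

\begin{example}
Dirichlet's integral states that the $L_p$-norm has the moment function $p^{1-n}\prod_i\Gamma[s_i/p]/\Gamma[s_V/p]$. Let $f$ be $L_p$-nested. Denote the children of an inner node $I$ by $(I,1),\dots,(I,\ell_I)$ and identify each node with the set of leaves below it. Then \eqref{eq:compose} yields
\begin{equation}\label{eq:nested}
Z_f(\s)=\prod_I\frac{\prod_{k=1}^{\ell_I}\Gamma[s_{I,k}/p_I]}{p_I^{\ell_I-1}\,\Gamma[s_I/p_I]} .
\end{equation}
At $\s=\one$ this is the surface formula of \citet{sinz}, up to the factor $2^n$.
\end{example}

We keep only the coarsest feature of \eqref{eq:nested}.

\begin{definition}[Factorizing Moments]
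A contour function $\nu$ has \emph{factorizing moments} if there are positive functions $F_A$ of one variable such that
\[
Z_\nu(\s)=\prod_{A}F_A(s_A)\qquad\text{for all }\s\in\{1,2,\dots\}^n .
\]
\end{definition}

All $2^n-1$ subsets may appear, and the $F_A$ need not have anything to do with Gamma functions.

\section{Staircase-Nested Symmetric Distributions}
\label{sec:stair}

\subsection{Staircase Functions and their Normalization}

We begin with the smallest new case.

\begin{example}\label{ex:trace}
Consider the matrix $\left(\begin{smallmatrix}y_1&y_2&0\\0&z_1&z_2\end{smallmatrix}\right)$. The sum of its two squared singular values is the sum of the squared entries, and their product is the sum of the squared $2\times2$ minors. Its trace norm is therefore
\[
\Big(y_1^2+y_2^2+z_1^2+z_2^2+2\sqrt{y_1^2z_1^2+y_1^2z_2^2+y_2^2z_2^2}\Big)^{1/2}.
\]
On a coordinate plane this is the $L_1$-norm if the two coordinates are neighbors on the path $z_1,y_1,z_2,y_2$, and the $L_2$-norm otherwise. An $L_p$-nested function always has two leaves with the same parent, and these have the same exponent with every third coordinate. No two vertices of the path behave like this, so the norm is not $L_p$-nested.
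\end{example}

\begin{definition}[Staircase-Nested Function]
For $k\ge2$ and $p>0$, the \emph{staircase function} on $\R^k\times\R^k$ is
\[
\sigma_{k,p}(\y,\z)=\Big(\sum_{i=1}^k|y_i|^p+\sum_{j=1}^k|z_j|^p+2\Big(\sum_{1\le i\le j\le k}|y_iz_j|^p\Big)^{1/2}\Big)^{1/p}.
\]
A function is \emph{staircase-nested} if it is computed by a tree whose leaves are $|x_1|,\dots,|x_n|$ in some order and in which every inner node applies an $L_p$-norm or a staircase function to its children. The exponents may differ from node to node.
\end{definition}

For $k=1$ the formula would give the $L_{p/2}$-norm. Thus a staircase-nested function restricts on the $(x_i,x_j)$-plane to an $L_{p_{ij}}$-norm, and we call the $p_{ij}$ its \emph{planar exponents}. Those of $\sigma_{k,p}$ equal $p/2$ on the pairs $\{y_i,z_j\}$ with $i\le j$, and $p$ on all other pairs. The former pairs are the edges of the \emph{half graph} $H_k$. A tree with a staircase node restricts to some $\sigma_{2,p}$ on four suitable coordinates, so by the argument of Example \ref{ex:trace} it is never $L_p$-nested.

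The function $\sigma_{k,p}$ is a norm exactly if $p\ge2$. Indeed, $\sigma_{k,2}^2$ is the maximum of the positive semidefinite forms $\|\y\|_2^2+\|\z\|_2^2+2\y^\top C\z$ over the upper triangular $C$ with Frobenius norm at most one. Convexity of the unit ball carries over to $p>2$ because $t\mapsto|t|^{p/2}$ is convex and $\sigma_{k,2}$ is monotone. For $p<2$ a planar exponent is smaller than one.

\begin{proposition}[Moments of the Staircase Function]\label{pro:stair}
Let $C_j$ be the index set of the coordinates $y_1,\dots,y_j,z_{j+1},\dots,z_k$ for $0\le j\le k$, and let $D_j=C_{j-1}\cup C_j$. Then
\begin{equation}\label{eq:stair}
Z_{\sigma_{k,p}}(\s)=\frac{\prod_{i=1}^{2k}\Gamma[s_i/p]}{p^{2k-1}\,\Gamma[s_V/p]}\cdot
\frac{\prod_{j=0}^k\Gamma\left[\frac12+s_{C_j}/p\right]}{\sqrt\pi\,\prod_{j=1}^k\Gamma\left[\frac12+s_{D_j}/p\right]} .
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{app:stair}.\end{proof}

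For instance, the unit ball of Example \ref{ex:trace} has the volume $2^4Z_{\sigma_{2,2}}(\one)/4=\pi^3/16$. Combining the proposition with \eqref{eq:density} and \eqref{eq:compose} gives the general density.

\begin{corollary}[Staircase-Nested Symmetric Distribution]\label{cor:density}
Every staircase-nested function $f$ has factorizing moments. If $\mu_I$ is the function at the inner node $I$ and $n_{I,k}$ is the number of leaves below its $k$th child, the $f$-spherical distribution with radial density $\varrho$ is
\[
\rho(\x)=\frac{\varrho(f(\x))}{2^nf(\x)^{n-1}}\prod_IZ_{\mu_I}(n_{I,1},\dots,n_{I,\ell_I})^{-1}.
\]
\end{corollary}

\subsection{Sampling}

The separation of radius and direction that gave \eqref{eq:compose} also shows that the normalized vectors of the children's values are independent across the inner nodes. At the node $I$ this vector is distributed like $\bm v/\mu_I(\bm v)$, where $\bm v$ has a density proportional to $\exp(-\mu_I(\bm v)^{p_I})\prod_kv_k^{n_{I,k}-1}$. For a staircase node, equation \eqref{eq:product} in Appendix \ref{app:stair} expresses $\bm v$ through independent Gamma and Beta variables. This yields Algorithm \ref{alg:sample}, which extends the sampler of \citet{sinz} and needs $\mathcal O(n)$ univariate draws and operations.

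\begin{algorithm}
\begin{flushleft}
\textbf{Input:} A staircase-nested function $f$ and a radial density $\varrho$.\\
\textbf{Output:} A sample $\x$ from the density in Corollary \ref{cor:density}.
\end{flushleft}
\begin{enumerate}
\item At each inner node $I$ with exponent $p$, draw a vector $\bm v$ as follows and replace it by $\bm v/\mu_I(\bm v)$. All draws are independent, and Gamma variables have scale one.
\begin{enumerate}
\item For an $L_p$-norm, let $v_k^p\sim\mathrm{Gamma}[n_{I,k}/p]$.
\item For $\sigma_{k,p}$, let $p\alpha_j$ and $p\beta_j$ be the numbers of leaves below $y_j$ and $z_j$, and put $\gamma_j=\frac12+\sum_{i\le j}\alpha_i+\sum_{i>j}\beta_i$. Draw $w_k\sim\mathrm{Gamma}[\gamma_k]$, $t_j\sim\mathrm{Beta}[\gamma_{j-1},\alpha_j]$ and $g_j\sim\mathrm{Gamma}[\beta_j]$. Set $w_{j-1}=t_jw_j$ for $j=k,\dots,1$, and $\bm v=(\y,\z)$ with $y_j^p=w_j-w_{j-1}$ and $z_j^p=g_jw_0/w_j$.
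\end{enumerate}
\item Draw $r$ from $\varrho$. Let $|x_i|$ be $r$ times the product of the entries met on the path from the root to the leaf $i$.
\item Give the coordinates independent uniform signs.
\end{enumerate}
\caption{\label{alg:sample}Sampling from a staircase-nested symmetric distribution}
\end{algorithm}

\section{Classification of Contours with Factorizing Moments}
\label{sec:class}

Our main result is that there are no further examples. We write $\Delta_i^d\phi(\s)=\phi(\s+d\bm e_i)-\phi(\s)$ and consider the difference equations
\begin{equation}\label{eq:diff}
\Delta_i^d\Delta_j^d(\Delta_i^d-\Delta_j^d)\,\phi(\s)=0\qquad\text{for all }i\ne j .
\end{equation}
Every function of a single partial sum $s_A$ solves them. It is annihilated by the last factor if $i,j\in A$, and by one of the first two otherwise.

\begin{proposition}[Classification]\label{pro:main}
For a contour function $\nu$ the following are equivalent.
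\begin{itemize}
\item[(a)] $\nu$ has factorizing moments.
\item[(b)] $\log Z_\nu$ satisfies \eqref{eq:diff} whenever $d$ and all $s_i$ are positive integers.
\item[(c)] $\nu$ is staircase-nested.
\end{itemize}
Such a function is uniquely determined by its planar exponents.
\end{proposition}

Before turning to the proof, we illustrate where the $L_p$-norms come from.

\begin{example}
Let $n=2$. For large exponents, $Z_\nu$ is dominated by the point of the unit ball at which $x_1^{s_1}x_2^{s_2}$ is largest. The logarithm $h(\s)$ of this maximum inherits \eqref{eq:diff} and is homogeneous of degree one. As we will see, this leaves only
\[
h(\s)=c\,(s_1\log s_1+s_2\log s_2-s_{12}\log s_{12}).
\]
The maximizer is $\exp\nabla h=((s_1/s_{12})^c,(s_2/s_{12})^c)$, which traces out the unit circle of the $L_{1/c}$-norm.
\end{example}

In higher dimensions $h$ has one coefficient for each subset. The second term of the asymptotic expansion of $\log Z_\nu$ imposes a strong constraint on these coefficients, which we describe next.

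\begin{definition}[Weight System]
A \emph{weight system} on $V$ is a family $\theta=(\theta_A)$ of real numbers. For $L\subseteq V$ and $\s\in\R_+^n$ put
\[
\tau(L)=\sum_{A\cap L\ne\emptyset}\theta_A,\qquad N_\theta(\s)=\sum_A\theta_AP_A(\s),
\]
where $P_A(\s)$ is the orthogonal projection onto the line spanned by $\sum_{i\in A}\sqrt{s_i}\,\bm e_i$. The system is \emph{admissible} if $\tau$ is strictly increasing with respect to inclusion and $\det N_\theta(\s)$ does not depend on $\s$. It is \emph{normalized} if $\tau(\{i\})=1$ for all $i$. In that case we call $c_{ij}=\tau(\{i,j\})-1$ its \emph{pair values}.
\end{definition}

\begin{lemma}[From Moments to Weights]\label{lem:weights}
Let $\nu$ satisfy (b). There is a unique weight system $\theta$ with
\begin{equation}\label{eq:h}
\lim_{t\to\infty}\frac1t\log Z_\nu(t\s)=\sum_A\theta_A\,s_A\log s_A-s_V\log s_V ,
\end{equation}
and it is normalized and admissible. The unique maximizer of $\prod_ix_i^{s_i}$ on $\{\x\in\R_+^n:\nu(\x)\le1\}$ is
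\begin{equation}\label{eq:horn}
x_i(\s)=\frac1{s_V}\prod_{A\ni i}s_A^{\theta_A}.
\end{equation}
The restriction of $\nu$ to the $(x_i,x_j)$-plane is the $L_{1/c_{ij}}$-norm.
\end{lemma}
\begin{proof}See Appendix \ref{app:weights}.\end{proof}

For a staircase-nested function the weights can be read off with Stirling's formula. A factor $\Gamma[s_A/p]^{\pm1}$ or $\Gamma[\frac12+s_A/p]^{\pm1}$ contributes $\pm1/p$ to $\theta_A$, and $\theta_V$ receives an additional $1$. In particular,
\begin{equation}\label{eq:total}
\tau(V)=1+\sum_{L_p\text{-nodes }I}\frac{\ell_I-1}{p_I}+\sum_{\text{staircase nodes }I}\frac{\ell_I}{p_I}.
\end{equation}

\begin{lemma}[Uniqueness]\label{lem:unique}
A normalized admissible weight system is determined by its pair values.
\end{lemma}

\begin{lemma}[Realization]\label{lem:real}
For every normalized admissible weight system there is a staircase-nested function with the planar exponents $p_{ij}=1/c_{ij}$.
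\end{lemma}
\begin{proof}Both lemmas are proved in Appendix \ref{app:class}.\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:main}]
Corollary \ref{cor:density} shows that (c) implies (a), and the remark after \eqref{eq:diff} shows that (a) implies (b). Assume (b) and let $\theta$ be the weight system of $\nu$. By Lemmas \ref{lem:weights} and \ref{lem:real} there is a staircase-nested $f$ whose weight system has the same pair values. By Lemma \ref{lem:unique} that system is $\theta$. Hence $\nu$ and $f$ have the same maximizers \eqref{eq:horn}.

Sums, products and positive powers of log-convex functions are log-convex, so $\w\mapsto\log f(e^{w_1},\dots,e^{w_n})$ is convex. It is also smooth with positive partial derivatives. A point $\x\in\R_+^n$ with $f(\x)=1$ is therefore the maximizer for the exponents $s_i=x_i\,\partial_if(\x)$. It is then also the maximizer for $\nu$, which implies $\nu(\x)=1$. Homogeneity and continuity give $\nu=f$. Since $f$ was chosen from the pair values alone, the last claim follows as well.
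\end{proof}

A staircase node needs four coordinates and produces the planar exponents $p$ and $p/2$. This gives a converse to the $L_p$-nested volume formula.

\begin{corollary}
A contour function with factorizing moments is $L_p$-nested if $n\le3$, or if no two of its planar exponents have the ratio two.
\end{corollary}

Strict monotonicity cannot simply be dropped. The maximum norm has factorizing moments. So does the function with the unit ball $\{|x_1|,|x_3|\le1,\ |x_2|\le(1-|x_1|)(1-|x_3|)\}$, whose positive part is one of the domains of \citet{kolodziejek} and whose moment function is $s_VB[s_1,s_2+1]B[s_3,s_2+1]/s_2$. We do not classify contours of this kind, whose unit spheres contain segments parallel to an axis.

\section{Relation to Models with Independent Gains}
\label{sec:gains}

We say that a random vector $\x$ follows a \emph{gain model} if there are independent positive random variables $\xi_A$ such that $(|x_i|)_{i\in V}$ has the same distribution as
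\[
\Big(\prod_{A\ni i}\xi_A\Big)_{i\in V}.
\]
The variable $\xi_{\{i\}}$ is the magnitude of the $i$th source, and the other $\xi_A$ are gains shared by groups of sources. Groups that are not needed get the gain one. No moments are assumed to exist. Factorial distributions and Gaussian scale mixtures are the simplest examples.

Nothing in this definition refers to a tree or to an $L_p$-norm. Both appear as soon as the density depends on $\x$ only through a contour function.

\begin{proposition}[Contours of Gain Models]\label{pro:gain}
Let $\nu$ be a contour function. Some $\nu$-spherical distribution follows a gain model if and only if $\nu$ is $L_p$-nested and $p_I\le p_J$ whenever the inner node $J$ is a child of $I$.
\end{proposition}
\begin{proof}See Appendix \ref{app:gain}.\end{proof}

For example, the contours of the group lasso penalty, an $L_1$-norm of $L_2$-norms, belong to a gain model. Those of an $L_2$-norm of $L_1$-norms do not, whatever the radial distribution and the groups are, and neither do those of a staircase function.

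\section{Conclusion}

We determined all contour functions whose moments factorize over partial sums of the exponents. The tree structure of $L_p$-nested functions turned out to be a consequence of this property, and so did the $L_p$-norms on the coordinate planes. The only freedom beyond the $L_p$-nested class is the use of staircase functions at the nodes. It leads to a larger class of distributions with an explicit density and an exact sampler, and no further contour function has a formula of this type. Within that class, the $L_p$-nested contours with exponents that do not decrease towards the leaves are exactly the ones that independent gains can generate.

\appendix

\section{Moments of the Staircase Function}
\label{app:stair}

\begin{proof}[Proof of Proposition \ref{pro:stair}]
Write $\s=p\,(\bm\alpha,\bm\beta)$, substitute $a_j=y_j^p$ and $b_j=z_j^p$, and put $Q=\sum_{i\le j}a_ib_j$. Equation \eqref{eq:polar} with $\varphi(r)=e^{-r^p}$ gives
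\[
p^{2k-1}\,\Gamma[s_V/p]\,Z_{\sigma_{k,p}}(\s)=\int_{\R_+^{2k}}e^{-\sum_j(a_j+b_j)-2\sqrt Q}\prod_ja_j^{\alpha_j-1}b_j^{\beta_j-1}\,d\bm a\,d\bm b .
\]
We insert the classical identity $e^{-2\sqrt Q}=\pi^{-1/2}\int_0^\infty w_0^{-1/2}e^{-w_0-Q/w_0}\,dw_0$ and set
\[
w_j=w_0+a_1+\dots+a_j,\qquad t_j=w_{j-1}/w_j,\qquad g_j=b_jw_j/w_0 .
\]
Then $w_0+\sum_j(a_j+b_j)+Q/w_0=w_k+\sum_jg_j$. We first replace $b_j$ by $g_j$, which produces the factor $(w_0/w_j)^{\beta_j}=(t_1\cdots t_j)^{\beta_j}$. For $j=1,\dots,k$ we then replace $(w_{j-1},a_j)$ by $(w_j,t_j)$. For any $c$, this turns
\[
w_{j-1}^{c-1}a_j^{\alpha_j-1}\,dw_{j-1}\,da_j\quad\text{into}\quad w_j^{c+\alpha_j-1}t_j^{c-1}(1-t_j)^{\alpha_j-1}\,dw_j\,dt_j .
\]
With $\gamma_j=\frac12+s_{C_j}/p$, the integrand becomes
\begin{equation}\label{eq:product}
\pi^{-1/2}\,w_k^{\gamma_k-1}e^{-w_k}\prod_{j=1}^kg_j^{\beta_j-1}e^{-g_j}\,t_j^{\gamma_{j-1}-1}(1-t_j)^{\alpha_j-1}
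\end{equation}
on $w_k,g_j>0$ and $0<t_j<1$. Its integral is $\pi^{-1/2}\Gamma[\gamma_k]\prod_j\Gamma[\beta_j]B[\gamma_{j-1},\alpha_j]$. Since $\gamma_{j-1}+\alpha_j=\frac12+s_{D_j}/p$, this proves \eqref{eq:stair}.
\end{proof}

\section{From Moments to Weight Systems}
\label{app:weights}

We need two preparations. The first describes the homogeneous solutions of \eqref{eq:diff}. If a continuous function solves \eqref{eq:diff} locally for all small $d$, division by $d^3$ shows that it satisfies
\begin{equation}\label{eq:pde}
\partial_i\partial_j(\partial_i-\partial_j)\phi=0\qquad\text{for all }i\ne j
\end{equation}
in the sense of distributions. Let $\mathcal E=\sum_is_i\partial_i$ and $\partial_A=\prod_{i\in A}\partial_i$.

\begin{lemma}\label{lem:ridge}
Let $\phi$ be a continuous solution of \eqref{eq:pde} on a connected open subset of $\R_+^n$.
\begin{enumerate}
\item If $\mathcal E\phi$ is constant, then $\phi=\sum_Am_A\log s_A$ plus a constant, for some real $m_A$.
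\item If $\mathcal E\phi-\phi$ is linear, then $\phi=\sum_Am_As_A\log s_A$ plus a linear function, for unique real $m_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We treat the sets $A$ in order of decreasing size and arrange that $\partial_A\phi=0$. Suppose this has been done for all proper supersets of $A$. Then $\partial_A\phi$ is annihilated by $\partial_j$ for $j\notin A$ and, by \eqref{eq:pde}, by $\partial_i-\partial_j$ for $i,j\in A$. Moreover $\mathcal E\partial_A\phi=-|A|\partial_A\phi$. Thus $s_A^{|A|}\partial_A\phi$ is annihilated by vector fields that span $\R^n$ at every point, and it is constant. Now $\partial_A\log s_A$ is a nonzero multiple of $s_A^{-|A|}$, and $\partial_B\log s_A=0$ for $B\not\subseteq A$. Subtracting a multiple of $\log s_A$ therefore achieves $\partial_A\phi=0$ without affecting the hypotheses or the earlier steps. In the end all first derivatives vanish.

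(2) For $|A|\ge2$ the same argument applies with $s_A^{|A|-1}\partial_A\phi$ and $s_A\log s_A$. Afterwards all mixed derivatives vanish, so $s_i\partial_i^2\phi=\partial_i(\mathcal E\phi-\phi)$ is a constant $m_i$. Subtracting the terms $m_is_i\log s_i$ leaves an affine function, which is linear by the hypothesis. Each $m_A$ is forced at its step.
\end{proof}

The second preparation concerns the behavior of $N_\theta$ when the $s_i$ have different orders of magnitude. For $i\notin L$ we define the \emph{increment}
\[
\lambda(L,i)=\tau(L\cup\{i\})-\tau(L)=\sum_{A\ni i,\ A\cap L=\emptyset}\theta_A .
\]
The increments determine $\tau$, and $\tau$ determines $\theta$ through
\begin{equation}\label{eq:moebius}
\sum_{A\subseteq B}\theta_A=\tau(V)-\tau(V\setminus B).
\end{equation}
For disjoint sets $L$ and $W\neq\emptyset$, the \emph{minor} $\theta[L,W]$ is the weight system on $W$ that gives a nonempty $C\subseteq W$ the sum of all $\theta_A$ with $A\cap L=\emptyset$ and $A\cap W=C$. Its increments are the numbers $\lambda(L\cup J,i)$ with $J\subset W$. We call $\theta[\emptyset,W]$ the \emph{restriction} to $W$. It has the same values of $\tau$ on subsets of $W$. We call $\theta[V\setminus W,W]$ the \emph{contraction} to $W$. It consists of the weights $\theta_A$ with $A\subseteq W$.

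\begin{lemma}\label{lem:minor}
Let $i_1,\dots,i_n$ be an ordering of $V$ and $s_i=\varepsilon^{b_i}$ with $b_{i_1}<\dots<b_{i_n}$. For every weight system,
\begin{equation}\label{eq:chain}
\lim_{\varepsilon\to0}\det N_\theta(\s)=\prod_{k=1}^n\lambda(\{i_1,\dots,i_{k-1}\},i_k).
\end{equation}
Furthermore, all minors of an admissible system are admissible.
\end{lemma}
\begin{proof}
Take an ordered partition $W_1,\dots,W_r$ of $V$ and numbers $e_1<\dots<e_r$, and multiply the entries of a fixed $\s$ on $W_k$ by $\varepsilon^{e_k}$. Then $P_A$ converges to $P_{A\cap W_k}(\s)$, where $W_k$ is the first block that meets $A$. Hence $N_\theta$ converges to a block diagonal matrix whose $k$th block is the matrix of the minor $\theta[W_1\cup\dots\cup W_{k-1},W_k]$ at $\s|_{W_k}$. Blocks of size one give \eqref{eq:chain}.

If $\theta$ is admissible, $\det N_\theta$ is a positive constant by \eqref{eq:chain}. For the partition into $L$, $W$ and the rest, this constant is a product of block determinants that depend on disjoint sets of variables. Each of them is therefore constant. The increments of a minor are increments of $\theta$ and hence positive.
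\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
The case $n=1$ is trivial, so let $n\ge2$.

\emph{First order.} For $\w\in\R^{n-1}$ put $\psi(\w)=\log\nu(e^{w_1},\dots,e^{w_{n-1}},1)$. Substituting $x_i=x_ne^{w_i}$ and integrating over $x_n$ gives
\begin{equation}\label{eq:laplace}
Z_\nu(t\s)=\int_{\R^{n-1}}\exp\Big(t\Big(\sum_{i<n}s_iw_i-s_V\psi(\w)\Big)\Big)d\w .
\end{equation}
Since $\nu(\x)\ge\max_i|x_i|$, the continuous exponent tends to $-\infty$ at least linearly in $\|\w\|$. The limit in \eqref{eq:h} therefore exists and equals
\[
h(\s)=\sup\Big\{\sum_is_i\log x_i:\ \x\in\R_+^n,\ \nu(\x)\le1\Big\},
\]
and the supremum is attained. The function $h$ is convex, hence continuous on $\R_+^n$, and homogeneous of degree one. For rational $\s$ and $d$ we let $t$ run through the multiples of a common denominator and find from (b) that $h$ satisfies \eqref{eq:diff}. By continuity it does so for all $\s$ and $d>0$. Lemma \ref{lem:ridge} now gives \eqref{eq:h} up to a linear term, with unique $\theta$. Homogeneity forces $\sum_{A\ni i}\theta_A=1$, so $\theta$ is normalized.

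The supremum defining $h$ also makes sense if $\s$ is positive on a nonempty set $L$ and zero elsewhere. By monotonicity and continuity of $\nu$, it is then the corresponding function for the restriction $\nu_L$ of $\nu$ to the coordinates in $L$. Since $\log x_i\le0$ on the unit ball, it is also the increasing limit of $h(\s+\varepsilon\one_{V\setminus L})$ as $\varepsilon\downarrow0$. The formula for $h$ thus remains valid for such $\s$, with $0\log0=0$. From $h(\bm e_i)=0$ we see that the linear term vanishes. We also see that the function $h$ of $\nu_L$ is given by the restriction of $\theta$ to $L$.

If $\x$ is a maximizer for $\s\in\R_+^n$, then $(\log x_i)_i$ is a subgradient of the smooth convex function $h$. This proves \eqref{eq:horn}, for $\nu$ and likewise for every $\nu_L$. Maximizers lie on the unit sphere.

\emph{Positive increments.} Let $\emptyset\ne L\ne V$ and $\s^\varepsilon=\one_L+\varepsilon\one_{V\setminus L}$. By \eqref{eq:horn}, the coordinates of $\x(\s^\varepsilon)\in[0,1]^n$ in $L$ converge to a maximizer for $\nu_L$, at which $\nu_L=1$. Every limit point of $\x(\s^\varepsilon)$ satisfies $\nu=1$, so by strict monotonicity its remaining coordinates vanish. For $i\notin L$, however, $x_i(\s^\varepsilon)$ is asymptotic to a positive multiple of $\varepsilon^{\lambda(L,i)}$. Hence $\lambda(L,i)>0$, and $\tau$ is strictly increasing.

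In particular $c=c_{ij}>0$. The restriction to $\{i,j\}$ has the weights $c,c,1-c$, so its maximizers are $((s_i/s_{ij})^c,(s_j/s_{ij})^c)$. They fill the positive part of the unit circle of the $L_{1/c}$-norm, which proves the claim about coordinate planes.

\emph{Second order.} It remains to show that $D(\s)=\det N_\theta(\s)$ is constant. This function is analytic on $\R_+^n$ and homogeneous of degree zero. By \eqref{eq:chain} it does not vanish identically. Differentiating \eqref{eq:h} gives
\begin{equation}\label{eq:hessian}
\nabla^2h+\frac{\one\one^\top}{s_V}=\sum_A\theta_A\frac{\one_A\one_A^\top}{s_A}=\operatorname{diag}(\s)^{-1/2}\,N_\theta(\s)\,\operatorname{diag}(\s)^{-1/2}.
\end{equation}
Fix $\s$ with $s_V=1$ and $D(\s)\ne0$. Let $\tilde h$ be the restriction of $h$ to $s_V=1$, regarded as a function of $\tilde\s=(s_1,\dots,s_{n-1})$. The basis $\bm e_1-\bm e_n,\dots,\bm e_{n-1}-\bm e_n,\s$ has determinant one. Because $(\nabla^2h)\s=0$, the quadratic form \eqref{eq:hessian} is block diagonal in this basis, with the blocks $\nabla^2\tilde h$ and $1$. Hence $\det\nabla^2\tilde h=D(\s)/\prod_is_i$. By convexity, $\nabla^2\tilde h$ is positive definite and $D(\s)>0$.

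The exponent in \eqref{eq:laplace} has the unique maximizer $\w=\nabla\tilde h(\tilde\s)$, and $\psi(\nabla\tilde h(\tilde\s))=\tilde\s^\top\nabla\tilde h(\tilde\s)-\tilde h(\tilde\s)$ holds for all $\tilde\s$. Since $\nabla\tilde h$ is a local diffeomorphism at the fixed point, $\psi$ is smooth near the maximizer and has the Hessian $(\nabla^2\tilde h)^{-1}$ there. Laplace's method therefore applies. After rescaling $t$, it gives for every $\s\in\R_+^n$ with $D(\s)\ne0$
\[
Z_\nu(t\s)\sim\Big(\frac{2\pi}t\Big)^{\frac{n-1}2}e^{th(\s)}\Big(\frac{s_VD(\s)}{\prod_is_i}\Big)^{1/2}\qquad(t\to\infty).
\]
Take logarithms on a small ball on which $D\ne0$. The functions $h$, $\log s_V$ and $\log s_i$ satisfy \eqref{eq:diff}. Using (b) for rational $\s$ and $d$ as before, we conclude that $\log D$ satisfies \eqref{eq:diff} within the ball. By Lemma \ref{lem:ridge}, $D=C\prod_As_A^{m_A}$ with $C>0$ on the ball, and by analyticity on all of $\R_+^n$.

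Finally, let $s_i=\varepsilon^{b_i}$ with distinct $b_i$. By \eqref{eq:chain}, $D$ has a finite positive limit, so $\sum_Am_A\min_{i\in A}b_i=0$. By continuity this holds for all $\bm b\in\R^n$. The choice $\bm b=\one_B$ gives $\sum_{A\subseteq B}m_A=0$ for every $B$. Hence all $m_A$ vanish and $D$ is constant.
\end{proof}

\section{Classification of Weight Systems}
\label{app:class}

Throughout this appendix $\theta$ is admissible. Its constant determinant is then the product \eqref{eq:chain} of the increments along any ordering. We first analyze two and three indices.

\begin{lemma}\label{lem:local}
If $\theta_{ij}\ne0$, then $\theta_i=\theta_j$. If $\theta_{ij}\ne0$ and $\theta_{ik}\ne0$ for distinct $i,j,k$, then
\[
\theta_i=\theta_j=\theta_k=\theta_{ij}=\theta_{ik}=-\theta_{ijk}>0,\qquad\theta_{jk}=0,
\]
and we call the triple \emph{exceptional}. In particular, at least one of the three pair weights of any triple is zero, and at most one is negative.
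\end{lemma}
\begin{proof}
By contraction we may assume that $V$ consists of the indices in question. For $V=\{1,2\}$,
\[
\det N_\theta=\theta_1\theta_2+\theta_{12}\,\frac{\theta_2s_1+\theta_1s_2}{s_1+s_2},
\]
which is constant only if $\theta_{12}(\theta_1-\theta_2)=0$.

Now let $V=\{1,2,3\}$ and $\theta_{12}\theta_{13}\ne0$. By the first part $\theta_1=\theta_2=\theta_3=:a$, and $a>0$ since it is an increment. Admissibility and the Cauchy--Binet formula give the identity of rational functions
\[
\sum_{\{A,B,C\}}\det(\one_A,\one_B,\one_C)^2\,\frac{\theta_A\theta_B\theta_C}{s_As_Bs_C}=\det\sum_A\theta_A\frac{\one_A\one_A^\top}{s_A}=\frac{\text{const}}{s_1s_2s_3}.
\]
We multiply by $s_{12}s_{13}$ and evaluate at $\bm\zeta=(-1,1,1)$, where no other partial sum vanishes. As $\det(\one_{12},\one_{13},\one_C)=-\zeta_C$, we obtain $\theta_{12}\theta_{13}\sum_C\theta_C\zeta_C=0$, that is,
\[
a+2\theta_{23}+\theta_{123}=0 .
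\]
If $\theta_{23}\ne0$, the same equation would hold for $\theta_{12}$ and $\theta_{13}$. This would give $\tau(\{1\})=a+\theta_{12}+\theta_{13}+\theta_{123}=0$, which is impossible. So $\theta_{23}=0$ and $\theta_{123}=-a$. The first part, applied to the restriction to $\{1,2\}$, reads $(\theta_{12}+\theta_{123})(\theta_{13}-\theta_{23})=0$. Hence $\theta_{12}=a$, and by symmetry $\theta_{13}=a$.
\end{proof}

If $V=\{1,2,3\}$ is itself exceptional as in this proof, then $\tau(\{1\})=2a$ and $\tau(\{2\})=a$. A normalized system on three indices is therefore never exceptional.

\begin{proof}[Proof of Lemma \ref{lem:unique}]
We use induction on $n$. For $n\le2$ the pair values determine $\tau$. Let $n\ge3$ and let $\theta\ne\theta'$ have the same pair values. By induction their proper restrictions agree, so $\tau$ and $\tau'$ differ only at $V$. We may assume $\delta=\tau'(V)-\tau(V)>0$. Equation \eqref{eq:moebius} gives $\theta'_i=\theta_i+\delta$ and $\theta'_{ij}=\theta_{ij}-\delta$. If two pair weights of a triple were zero in $\theta$, they would both be negative in $\theta'$. By Lemma \ref{lem:local}, every triple is therefore exceptional for $\theta$. This is impossible if $n=3$.

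If $n\ge4$, contract $\theta$ to four indices. Each triple contains exactly one pair of weight zero, so there are two such pairs and they are disjoint. For some $a>0$, the single indices have weight $a$, the other four pairs form a cycle and have weight $a$, and the triples have weight $-a$. Let $b$ be the weight of the full set. In a suitable ordering the increments are $b,2a,a,a$. Thus $b>0$ and the determinant is $2a^3b$.

On the other hand, let $\s=\one$. The vector $\one$ is an eigenvector of $N_\theta$ with the eigenvalue $b$. On its orthogonal complement, the projections of the four triples sum to $\frac13$ times the identity, and those of the four edges of the cycle sum to an operator with the eigenvalues $1,1,0$. The determinant is therefore $\frac53\cdot\frac53\cdot\frac23\,a^3b=\frac{50}{27}a^3b$, a contradiction.
\end{proof}

For Lemma \ref{lem:real} we regard the pair values as colors on the edges of the complete graph on $V$. A \emph{module} is a set $W$ with $1<|W|<n$ such that, for each $k\notin W$, all edges from $k$ to $W$ have the same color. For an ordinary graph the two colors are ``edge'' and ``non-edge''. We use three published results.

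\begin{itemize}
\item[(G)] If $n\ge2$ and no triangle has three different colors, then $V$ has a partition into at least two parts such that the edges between any two given parts have a single color, and at most two colors occur between parts \citep{gallai,gyarfas}.
\item[(S)] A graph with at least three vertices and no module contains an induced path on four vertices \citep{seinsche}.
\item[(F)] Suppose such a graph contains none of the following as an induced subgraph: the path on five vertices, its complement (the house), the triangle with pendant edges at two of its vertices (the bull), and the five-cycle. Then the graph or its complement is a half graph $H_k$ with $k\ge2$ \citep{fouquet}.
\end{itemize}
Statements (S) and (F) appear in this form as 3.2 and 4.3 in \citet{chudnovsky}. Note that every graph on three vertices has a module.

\begin{proof}[Proof of Lemma \ref{lem:real}]
We use induction on $n$, the case $n\le2$ being clear. If there is a module $W$, pick $i\in W$ and apply the induction hypothesis to the restrictions to $W$ and to $(V\setminus W)\cup\{i\}$. Substituting the first function for the variable $x_i$ of the second gives the required planar exponents. So assume that $n\ge3$ and that there is no module. Whenever we examine an induced subgraph below, we pass to the restriction to its vertices and call that set $V$.

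\emph{Step 1: There are exactly two colors.} The restriction to a triple is normalized and hence not exceptional. Two of its pair weights vanish, say $\theta_{13}=\theta_{23}=0$. Then $c_{13}=\lambda(\{1\},3)=\theta_3=\lambda(\{2\},3)=c_{23}$. Thus (G) applies. Since there is no module, all parts are single vertices and exactly two values $a<b$ occur. Let $G$ be the graph formed by the pairs with the value $b$.

\emph{Step 2: $b=2a$.} Equation \eqref{eq:moebius} gives
\begin{equation}\label{eq:low}
\theta_i=\tau(V)-\tau(V-i),\qquad\theta_{ij}=\tau(V-i)+\tau(V-j)-\tau(V-ij)-\tau(V).
\end{equation}
By (S), $G$ contains an induced path on four vertices. Each of its triples carries both values and is realized by an $L_p$-nested function with two inner nodes. By Lemma \ref{lem:unique} and \eqref{eq:total}, $\tau(V-i)=1+a+b$. All $\theta_i$ therefore have a common value $e$, and $\theta_{ij}=a+b-c_{kl}-e$, where $\{k,l\}=V-ij$. The triple that omits an inner vertex of the path has the pair weights $a-e,\,a-e,\,b-e$. Hence $e\le a$ by Lemma \ref{lem:local}. The triple that omits an end vertex has the pair weights $a-e,\,b-e,\,b-e$ with $b-e>0$, so it is exceptional. This means $a-e=0$ and $b-e=e$.

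\emph{Step 3: Bookkeeping.} For nonempty $L$ define $m(L)$ by $\tau(L)=1+a(|L|-1+m(L))$. For $|V|\ge3$, equation \eqref{eq:low} becomes
\begin{equation}\label{eq:m}
\begin{aligned}
\theta_i/a&=1+m(V)-m(V-i),\\
\theta_{ij}/a&=m(V-i)+m(V-j)-m(V-ij)-m(V).
\end{aligned}
\end{equation}
Suppose the subgraph induced on $L$ can be built from single vertices by disjoint unions of two graphs, complete joins of two graphs, and substitutions of four graphs for the vertices of a four-vertex path. These operations are realized by the $L_{1/a}$-norm, the $L_{1/(2a)}$-norm and $\sigma_{2,1/a}$. By Lemma \ref{lem:unique} and \eqref{eq:total}, $m(L)$ is then the number of joins and substitutions used.

In particular, $m=0$ if there is no edge, and $m=2$ for two disjoint edges and for a triangle with one pendant edge. Every other triangle-free graph with at most four vertices and at least one edge is a four-vertex path or a complete bipartite graph plus isolated vertices, and has $m=1$.

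\emph{Step 4: $G$ has no induced five-vertex path, bull or house.} We label their edges as
\[
\{12,23,34,45\},\qquad\{12,23,14,15,25\},\qquad\{12,23,34,14,15,25\}.
\]
In all three cases $m(V-3)=2$, while $m=1$ on $V-1$, $V-2$, $V-5$, $V-13$, $V-15$ and $V-25$. By \eqref{eq:m}, $\theta_1\ne\theta_3$. Lemma \ref{lem:local} gives $\theta_{13}=0$, which means $m(V)=2$. But then $\theta_{15}=\theta_{25}=-a$, contradicting Lemma \ref{lem:local}.

\emph{Step 5: $G$ has no induced five-cycle.} On such a cycle $m=1$ for all sets of three or four vertices. All pair weights equal $a(1-m(V))$, so they vanish by Lemma \ref{lem:local}. Hence $m(L)$ is one if $L$ contains an edge and zero otherwise, and the product of the increments is $2a^4$.

By \eqref{eq:moebius}, $\sum_{A\subseteq B}\theta_A=a(|B|+1-m(V\setminus B))$ for $B\ne V$. The nonzero weights of proper subsets are therefore $a$ on single vertices, $a$ on the complements of the five non-edges, and $-a$ on the five sets of size four. The matrix $N_\theta(\one)$ is circulant. It has the eigenvalue $1$ on $\one$, and the eigenvalues $a(1+\frac13|1+\omega^2|^2-\frac14)$ for the fifth roots of unity $\omega\ne1$. The numbers $|1+\omega^2|^2$ are $(3\pm\sqrt5)/2$, each taken twice. The determinant is thus $(205/144)^2a^4\ne2a^4$.

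\emph{Step 6: $G$ has no induced complement of $H_3$.} Label its vertices $0,\dots,5$ so that $i<j$ are non-adjacent exactly if $i$ is even and $j$ is odd. Let $r(L)$ count how often an even element is directly followed by an odd one when $L$ is listed in increasing order. We claim that
\begin{equation}\label{eq:r}
m(L)=|L|-1-r(L).
\end{equation}
If $L\ne V$, then $r(L)\le2$. Odd elements at the beginning of the list and even elements at its end are adjacent to all other elements. The rest of the list consists of $2r(L)$ runs of equal parity, each of which is a clique. For $r=1$ the two cliques form a disjoint union, and for $r=2$ the four cliques are substituted into a path. So \eqref{eq:r} follows from Step 3. By \eqref{eq:m}, the three pair weights of the triple $\{0,2,4\}$ now equal $a(2-m(V))$. They must vanish, which proves \eqref{eq:r} for $L=V$.

Consider the contraction to $\{1,\dots,5\}$. Let $0\in L$ and $i\notin L$, and let $l<i<u$ be the elements of $L\cup\{6\}$ next to $i$. Adding $i$ to $L$ raises $r$ by one if $i-l$ and $u-i$ are both odd, and leaves it unchanged otherwise. Hence $\lambda(L,i)$ equals $a$ in the first case and $2a$ in the second. In both cases
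\[
\lambda(L,i)=2a+a\sum_{l<j\le i\le k<u}(-1)^{k-j+1}.
\]
These are the increments of the system with weight $a$ on single indices, $(-1)^{|A|}a$ on all longer intervals $A\subseteq\{1,\dots,5\}$, and zero elsewhere. That system is therefore the contraction. Its increments in the natural order are $a,2a,a,2a,a$, with the product $4a^5$. Its matrix at $\s=\one$ is
\[
\frac a{60}\begin{pmatrix}73&13&-17&3&-12\\13&98&8&-2&3\\-17&8&78&8&-17\\3&-2&8&98&13\\-12&3&-17&13&73\end{pmatrix}.
\]
Splitting into vectors that are odd and even under reversal of the indices gives the determinant
\[
\frac{a^5}{60^5}\begin{vmatrix}85&10\\10&100\end{vmatrix}\cdot\begin{vmatrix}61&16&-17\\16&96&8\\-34&16&78\end{vmatrix}
=\frac{8400\cdot364800}{60^5}\,a^5=\frac{532}{135}\,a^5\ne4a^5 .
\]
This contradicts Lemma \ref{lem:minor}.

\emph{Step 7: Conclusion.} By (F) and Steps 4 and 5, $G$ or its complement is a half graph $H_k$. The complement of $H_k$ contains the complement of $H_3$ if $k\ge3$, and $H_2$ is isomorphic to its complement. By Step 6, $G$ itself is a half graph $H_k$. Since $b=2a$, the function $\sigma_{k,1/a}$ has the required planar exponents.
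\end{proof}

\section{Contours of Gain Models}
\label{app:gain}

We use the following standard fact \citep[see][Chapter 7]{lukacs}. If the characteristic function of $\log\xi$ agrees near zero with an analytic function, then $\E\,\xi^u$ is finite for $u$ near zero and is given by the analytic continuation. Moreover, a finite endpoint of the interval on which $\E\,\xi^u<\infty$ is a singular point of this function.

\begin{proof}[Proof of Proposition \ref{pro:gain}]
\emph{Necessity.} Let $\x=r\bm u$ be $\nu$-spherical and follow a gain model. Let $\chi$ and $\chi_A$ be the characteristic functions of $\log r$ and $\log\xi_A$. The function $Z_\nu$ is holomorphic where all $s_i$ have positive real part, and
\begin{equation}\label{eq:char}
\chi(t_V)\,\frac{Z_\nu(\one+\ii\bm t)}{Z_\nu(\one)}=\prod_A\chi_A(t_A),\qquad\bm t\in\R^n .
\end{equation}
Near $\bm t=0$ we can take logarithms, so $\log Z_\nu(\one+\ii\bm t)$ is a sum of continuous functions of the $t_A$ and satisfies \eqref{eq:pde}. By analyticity, $\log Z_\nu$ satisfies \eqref{eq:pde} on $\R_+^n$. Integration over the parallelepiped with the edges $d\bm e_i$, $d\bm e_j$ and $d(\bm e_i-\bm e_j)$ gives \eqref{eq:diff}. By Proposition \ref{pro:main}, $\nu$ is staircase-nested.

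Next we show that $\theta_A\ge0$ for all $A\ne V$. By the explicit formulas,
\[
\log\frac{Z_\nu(\one+\bm k)}{Z_\nu(\one)}=\sum_AG_A(k_A),
\]
where $G_A$ is real analytic on $(-1,\infty)$, $G_A(0)=0$, and $G_A(u)=\theta_Au\log u+\mathcal O(u)$ as $u\to\infty$ for $A\ne V$. Put $R_A(t)=\log\chi_A(t)-G_A(\ii t)$ for $A\ne V$. By \eqref{eq:char}, $\sum_AR_A(t_A)=0$ near zero for a suitable continuous $R_V$.

We now argue as in the Darmois--Skitovich theorem \citep{kagan}. Fix $A$ and differentiate, in the sense of distributions, once for each $B\ne A$ in a direction $\bm v$ with $v_B=0\ne v_A$. Only a derivative of $R_A$ survives, so $R_A$ is a polynomial near zero. Write $R_A(t)=Q_A(\ii t)$. By the fact quoted above,
\[
\log\E\,\xi_A^u=G_A(u)+Q_A(u)\qquad\text{for all }u\ge0,\ A\ne V .
\]
The left side is convex and therefore bounded below by an affine function. So $Q_A$ is real, and its leading coefficient is positive if its degree is at least two.

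Suppose the largest degree $d$ of the $Q_A$ with $A\ne V$ is at least two, and let $q_A$ be the coefficient of $u^d$ in $Q_A$. Then $\sum_Aq_At_A^d=0$ identically, and $q_A\ge0$ for $A\ne V$. Differentiate twice in a direction $\bm v$ with $v_V=0$ and $v_A\ne0$ for all $A\ne V$, and evaluate at $\bm t=\one$. This gives $\sum_{A\ne V}q_Av_A^2|A|^{d-2}=0$, which contradicts the choice of $d$. Hence these $Q_A$ have degree at most one, and the affine lower bound forces $\theta_A\ge0$.

Suppose the tree has a node $\sigma_{k,p}$. The set $D_1$ contains $k+1$ of its $2k$ children, so more than one and not all. The set $A$ of leaves below these children occurs in exactly one Gamma factor of $Z_\nu$, and $\theta_A=-1/p<0$. Thus there is no such node and $\nu$ is $L_p$-nested. For an inner node $J$ with parent $I$, equation \eqref{eq:nested} gives $\theta_J=1/p_I-1/p_J$, so $p_I\le p_J$.

\emph{Sufficiency.} This direction uses the positive stable mixtures that are familiar from nested logistic models \citep{tawn}. Let $p_\emptyset$ be the exponent at the root and let $q_J$ be the exponent at the parent of a node $J$. For the density proportional to $\exp(-\nu(\x)^{p_\emptyset})$, equations \eqref{eq:polar} and \eqref{eq:nested} give
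\[
\E\prod_i|x_i|^{s_i-1}\ \propto\ \prod_{i\in V}\Gamma[s_i/q_i]\prod_{J}\frac{\Gamma[s_J/q_J]}{\Gamma[s_J/p_J]},
\]
where $J$ runs over the inner nodes other than the root. Let $T$ be positive stable with $\E\,e^{-uT}=e^{-u^\alpha}$ and $\alpha=q_J/p_J\le1$. Then $\E\,T^{-s/p_J}=\Gamma[s/q_J]/(\alpha\Gamma[s/p_J])$ for $s>0$. Every factor above therefore has the form $\int_{\R_+}\xi^{s_A}\,d\pi_A(\xi)$ with a positive measure $\pi_A$. Choose independent $\xi_A$ with distributions proportional to $\xi^{|A|}d\pi_A(\xi)$, and $\xi_A=1$ for all remaining sets. The resulting gain model has the same Mellin transform as $(|x_i|)_i$ and hence the same distribution.
\end{proof}

\end{document}
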